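\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Gaussian Structure Learning on Discrete Bayesian Networks:\\
A Complete Criterion for Vanishing Partial Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which partial correlations vanish in every discrete Bayesian network on a given directed acyclic graph (DAG) $G$. For any DAG and any nondegenerate numerical coding of the variables, they are exactly the m-separations of an explicit maximal ancestral graph $G^+$, which contains $G$ and has the same ancestor relation. For binary variables, $G^+=G$ whenever every cycle of the skeleton has at least three colliders. The criterion shows what Gaussian structure learning recovers from discrete data, provided that the conditional probability tables lie outside a set of measure zero. With the number of variables $p$ fixed and suitable tuning, the global minimizer of the concave penalized Gaussian likelihood converges to an independence map of the true network, and it finds the true Markov equivalence class if and only if $G^+=G$. Given exact partial correlations, the FCI algorithm makes only correct statements about ancestry, whatever the DAG. Finally, on random DAGs of constant average degree, the sparsest Gaussian DAG that fits the population covariance exactly has $O_P(1)$ false edges for binary data. For three-level data coded as numbers it has order $p^2$ edges once the average degree exceeds one.
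\end{abstract}

\noindent\textbf{Keywords:} Bayesian networks, partial correlation, ancestral graphs, model misspecification, concave penalization

\section{Introduction}
\label{sec:intro}

Many of the fastest methods for learning Bayesian networks were designed for Gaussian data. They read the sample once, compute a correlation matrix, and work with that matrix from then on. Nothing stops a user from giving them discrete data, and this is often done. \citet{aragam2015}, for instance, ran their concave penalized Gaussian estimator on cytometry measurements coded as $0$, $1$ and $2$. The results were competitive, although their theory does not cover such data. This raises a basic question: If the data come from a discrete Bayesian network, which graph does a Gaussian method find?

In the large-sample limit, such a method responds to the pattern of vanishing partial correlations. For linear structural equations, the zeros forced by a directed acyclic graph (DAG) are its d-separations. For discrete variables this is false, since conditional independence does not imply a vanishing partial correlation. Some zeros are known to survive, for example along a chain of binary variables, but to our knowledge no general description has been available. We would like a criterion that:
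\begin{itemize}
\item Applies to every DAG and every conditioning set;
\item Allows arbitrary conditional probability tables, including interactions of all orders;
\item Covers binary variables, numerical scores, indicator codes, and mixtures of these;
\item Is both necessary and sufficient;
\item Can be read from the graph in polynomial time.
\end{itemize}
Our main result, Theorem~\ref{thm:main}, is such a criterion. From a DAG $G$ we construct a maximal ancestral graph $G^+$, and prove that a partial correlation vanishes in every network on $G$ if and only if the corresponding m-separation holds in $G^+$.

Ancestral graphs were introduced to describe hidden variables, and here they appear although nothing is hidden. The reason is that an interaction term, such as a product of two variables, is missing from the correlation matrix and acts on it like an unobserved variable. This has a useful consequence. The graph $G^+$ may have more edges than $G$, but it has the same ancestor relation. For almost all tables, therefore, a Gaussian method that allows for hidden variables draws only correct conclusions about ancestry from the exact correlations (Theorem~\ref{thm:fci}). For almost all tables, the sparsest Gaussian DAG is an independence map of $G$, and it is Markov equivalent to $G$ precisely when $G^+=G$ (Theorem~\ref{thm:dag}).

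The criterion also separates two levels sharply from three. On Erd\H{o}s--R\'enyi DAGs with $p$ nodes and constant average degree, again for almost all tables, the sparsest Gaussian DAG that fits the population covariance has $O_P(1)$ false edges when the variables are binary. When they have three levels coded as numbers and the average degree exceeds one, it has order $p^2$ edges. Coding the three levels by indicators restores the first behaviour (Theorem~\ref{thm:random}).

We first discuss earlier work. Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:framework} defines $G^+$ and the estimator. Section~\ref{sec:theory} states the criterion and its consequences, and Section~\ref{sec:random} treats random graphs. All proofs are in the Appendix.

\subsection{Related work}

The closest earlier result is due to \citet{loh2013}, who studied discrete \emph{undirected} graphical models. They showed that the inverse covariance matrix of the vertex indicators is supported on the graph when its separators are single vertices, as in a tree. For other graphs they enlarge the matrix by products of variables taken from a triangulation. The easy half of our Theorem~\ref{thm:anc} is their observation about single-vertex separators, applied to an ancestral set. What is new here is the converse, the treatment of arbitrary conditioning sets, and the fact that the resulting relation is described by an ancestral graph. The directed case is also more favourable: the ordinary covariance matrix respects the graph for DAGs of arbitrarily large treewidth.

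For directed graphs, \citet{danks2001} showed that several properties of linear models carry over to binary networks under restrictions on the graph or on the tables. \citet{wermuth2009} studied symmetric binary variables generated by linear main effects, and \citet{baba2004} examined when partial and conditional correlations agree. The fact that d-separation is complete for conditional independence, for almost all tables, is due to \citet{meek1995}. Our theorem is the counterpart for partial correlation.

Two ideas in the proof are borrowed. The expansion around independent variables is in the spirit of high-temperature expansions in statistical physics \citep{georges1991}. The induction that removes non-ancestors from the conditioning set uses the properties that \citet{sadeghi2017} calls ordered downward-stability and singleton-transitivity.

\subsection{Review of structure learning beyond Gaussian data}

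Regression-based structure learning has been extended to other kinds of data in three ways.

\medskip\noindent
\emph{Linear equations.} If the structural equations are linear with independent errors, the covariance matrix does not depend on the shape of the errors, and Gaussian methods remain valid \citep{spirtes2000,loh2014}. Most discrete tables are not of this form.

\medskip\noindent
\emph{Other likelihoods.} One may replace the Gaussian likelihood by a multi-logit or generalized linear model \citep{gu2019,deng2026}, or by a general binary model with interactions \citep{deng2025}. These methods no longer work from the correlation matrix alone.

\medskip\noindent
\emph{Richer codes.} One may instead keep the Gaussian calculations and represent each variable by several features. \citet{andrews2019} apply a Gaussian score to indicator codes. \citet{li2014} use all square-integrable functions of each variable, which leads to additive conditional independence, and \citet{lee2020} learn DAGs under the assumption that this relation agrees with d-separation. For discrete variables, our results identify the DAGs on which that assumption holds for almost all tables.

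\section{Preliminaries}
\label{sec:prelim}

\subsection{Background and notation}

Let $G$ be a DAG on $V=\{1,\ldots,p\}$. We write $\Pi_v$ for the parents of $v$ and $F_v=\Pi_v\cup\{v\}$ for its family. The set of ancestors of $W\subset V$, including $W$ itself, is $\an(W)$, and $\an(i,j)$ means $\an(\{i,j\})$. Each variable $X_v$ takes values in a finite set $\X_v$ with at least two elements. A \emph{network on $G$} is a distribution
\[
P(x)=\prod_{v\in V}P(x_v\mid x_{\Pi_v})
\]
whose tables are strictly positive and otherwise arbitrary.

To compute covariances we must turn states into numbers. A \emph{code} for $v$ is a map $\psi_v:\X_v\to\mathbb{R}^{k_v}$, with $k_v\ge1$, whose coordinates and the constant function are linearly independent. The vertex $v$ is \emph{saturated} if $k_v=|\X_v|-1$, so that every function of $X_v$ is an affine function of $Y_v:=\psi_v(X_v)$. Binary variables are always saturated, and so are variables coded by indicators of all but one level. A variable with three or more levels coded by a single number is not. The codes are fixed throughout.

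Let $\Sigma$ be the covariance matrix of $(Y_1,\ldots,Y_p)$. It is positive definite because $P$ has full support. For $i\ne j$ and $S\subset V\setminus\{i,j\}$, the \emph{partial covariance}
\[
\Sigma_{ij\cdot S}:=\Sigma_{ij}-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Sj}
\]
is the covariance between the residuals of $Y_i$ and $Y_j$ after linear regression on $Y_S$ and a constant. For scalar codes, it vanishes exactly when the partial correlation does. Conditioning sets will always exclude $i$ and $j$.

We write $\Sigma_{ij\cdot S}\equiv0$ if the partial covariance vanishes for every network on $G$. A network is \emph{generic} if these are its only vanishing partial covariances. The entries of $\Sigma_{ij\cdot S}$ are rational functions of the tables, so the networks that are not generic form a set of Lebesgue measure zero.

A DAG $H$ \emph{represents} $\Sigma$ if $\mathcal{N}(0,\Sigma)$ is Markov with respect to $H$. A representation is \emph{sparsest} if it has the fewest edges. Finally, $H$ is an \emph{independence map} of $G$ if every d-separation in $H$ also holds in $G$. In that case every network on $G$ factorizes according to $H$.

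\subsection{Ancestral graphs}

Consider a graph with directed and bidirected edges. An interior position of a walk is a \emph{collider} if both adjoining edges have an arrowhead there. A walk is \emph{open given $S$} if all its colliders are in $S$ and none of its other interior positions are. The set $S$ \emph{m-separates} $i$ and $j$ if there is no open walk between them. This is the walk form \citep{koster2002} of the usual definition, and in a DAG it is d-separation.

The graph is \emph{ancestral} if it has no directed cycle and no bidirected edge joins a vertex to one of its ancestors. It is \emph{maximal} if every nonadjacent pair is m-separated by some set. See \citet{richardson2002} for a full treatment.

\section{The Second-Order Framework}
\label{sec:framework}

\subsection{Bottlenecks and the second-order graph}

Let $M_{ij}$ be the moral graph of $\an(i,j)$. Its vertex set is $\an(i,j)$, and two vertices are adjacent if both belong to $F_y$ for some $y\in\an(i,j)$.

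\begin{defn}
Suppose that $i$ and $j$ are connected in $M_{ij}$. A vertex $c\notin\{i,j\}$ is a \emph{bottleneck} for $(i,j)$ if it lies on every path from $i$ to $j$ in $M_{ij}$. A set $S$ \emph{cuts} $(i,j)$ if it contains a saturated bottleneck. If $i$ and $j$ are not connected in $M_{ij}$, every set cuts $(i,j)$.
\end{defn}

\begin{defn}
The \emph{second-order graph} $G^+$ joins $i$ and $j$ whenever no set cuts $(i,j)$. The edge is $i\to j$ if $i$ is an ancestor of $j$ in $G$, and it is $i\leftrightarrow j$ if neither vertex is an ancestor of the other. Edges of $G^+$ that are not in $G$ are called \emph{phantom edges}.
\end{defn}

Every edge of $G$ belongs to $G^+$, and every directed edge of $G^+$ leads from an ancestor in $G$ to a descendant. The two graphs thus have the same ancestor relation, and $G^+$ is ancestral. It can be computed in polynomial time, by one search for cut vertices for each pair.

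\begin{example}
\label{ex:basic}
Let all variables be binary unless stated otherwise.
\begin{enumerate}
\item In the chain $1\to2\to3$, vertex $2$ is a bottleneck for $(1,3)$, so $G^+=G$. If $X_2$ has three levels coded by one number, then $G^+$ also contains $1\to3$.
\item Let $\Pi_2=\{1,3\}$ and $\Pi_4=\{2,3\}$. The moral edge between $1$ and $3$ provides a second route from $1$ to $4$, so $1\to4$ is a phantom edge. To see the effect, let $X_1$ and $X_3$ be independent uniform signs, let $X_2$ be a noisy copy of $X_1X_3$, and let $X_4$ be a noisy copy of $X_2X_3$. Then $X_4$ is correlated with $X_1$, and neither is correlated with $X_2$ or $X_3$.
\item Let $\Pi_3=\Pi_4=\{1,2\}$. Then $3\leftrightarrow4$ is a phantom edge. The product $X_1X_2$ acts as a hidden common cause.
\item Take any number of sources and give each pair of them its own child. There are no phantom edges, although the treewidth grows with the number of sources.
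\end{enumerate}
\end{example}

\subsection{The estimator}

Suppose that the codes are scalar, and let $\widehat\Sigma$ be the sample correlation matrix of $n$ independent observations. The estimator of \citet{aragam2015} minimizes
\begin{equation}
\label{eq:Q}
Q_n(U)=\sum_{j=1}^p\Big[-\log u_{jj}+\tfrac12u_j^T\widehat\Sigma u_j\Big]+\sum_{i\ne j}p_{\lambda_n}(|u_{ij}|)
\end{equation}
over matrices $U=[u_1|\cdots|u_p]$ with positive diagonal whose off-diagonal support is a DAG. In their notation, $U=R-\Phi$. We take $p_\lambda$ to be the minimax concave penalty \citep{zhang2010}, which equals $\lambda t-t^2/(2\gamma)$ for $t\le\gamma\lambda$ and $\gamma\lambda^2/2$ beyond that point. The estimator aims at a sparsest representation of $\Sigma$, so we need to know how these representations are related to $G$.

\section{Separation Theory}
\label{sec:theory}

We will show that the relation $\Sigma_{ij\cdot S}\equiv0$ and m-separation in $G^+$ agree when $S$ consists of ancestors of $i$ and $j$, and that they obey the same recursion when a further vertex is added to $S$.

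\subsection{Conditioning on ancestors}

\begin{thm}
\label{thm:anc}
Suppose that $S\subset\an(i,j)$. Then $\Sigma_{ij\cdot S}\equiv0$ if and only if $S$ cuts $(i,j)$.
\end{thm}

For such sets, conditional independence holds in every network as soon as $S$ separates $i$ from $j$ in $M_{ij}$. A partial covariance needs more: if $i$ and $j$ are connected, one saturated member of $S$ must separate them by itself.

The difficulty lies in the ``only if'' part, where we must rule out identities among the many terms of a partial covariance on an arbitrary graph. We expand around independent, skewed binary variables and examine one Taylor coefficient, which is a polynomial in the skewness. A counting argument shows that its leading term can be cancelled only at a bottleneck.

The matching statement about graphs is the following.

\begin{lemma}
\label{lem:graph}
Suppose that $S\subset\an(i,j)$. Then $S$ m-separates $i$ and $j$ in $G^+$ if and only if $S$ cuts $(i,j)$.
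\end{lemma}

\subsection{Conditioning on other vertices}

\begin{lemma}
\label{lem:rec}
Let $I(i,j\mid S)$ denote either the statement $\Sigma_{ij\cdot S}\equiv0$ or the statement that $S$ m-separates $i$ and $j$ in $G^+$. In both cases, if $z\notin\an(T\cup\{i,j\})$, then
\[
I(i,j\mid T\cup\{z\})\iff I(i,j\mid T)\ \text{ and }\ \big[\,I(i,z\mid T)\text{ or }I(j,z\mid T)\,\big].
\]
\end{lemma}

\subsection{The main result}

\begin{thm}
\label{thm:main}
For every DAG $G$ and every choice of codes, $G^+$ is a maximal ancestral graph, and for all $i$, $j$ and $S$,
\[
\Sigma_{ij\cdot S}\equiv0\iff S\text{ m-separates $i$ and $j$ in }G^+.
\]
Consequently, $\mathcal{N}(0,\Sigma)$ is Markov with respect to $G^+$ for every network on $G$, and it is faithful to $G^+$ for every generic network.
\end{thm}

In particular, $G$ represents the covariance of every network on $G$ if and only if $G^+=G$. The next result makes this condition explicit in the two extreme cases. A collider of a cycle in the skeleton is a vertex into which both of its cycle edges point.

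\begin{cor}
\label{cor:cycles}
\begin{enumerate}
\item Suppose that every vertex is saturated. If every cycle in the skeleton of $G$ has at least three colliders, then $G^+=G$. If the skeleton has no triangle, the converse also holds.
\item Suppose that no vertex is saturated. Then $i$ and $j$ are adjacent in $G^+$ if and only if $\an(i)\cap\an(j)\ne\emptyset$.
\end{enumerate}
\end{cor}

\subsection{Consequences for structure learning}

We can now say what the estimator \eqref{eq:Q} does with discrete data.

\begin{thm}
\label{thm:dag}
Let $\Sigma$ be the covariance of a generic network on $G$.
\begin{enumerate}
\item Every DAG that represents $\Sigma$ is an independence map of $G$, and its skeleton contains the skeleton of $G^+$.
\item If $G^+=G$, the sparsest representations are exactly the DAGs that are Markov equivalent to $G$. Otherwise, every representation has more edges than $G$.
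\item Suppose that the codes are scalar, the network and $\gamma$ are fixed, $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$. With probability tending to one, $Q_n$ has a global minimizer, and the support of every global minimizer is a sparsest representation of $\Sigma$.
\end{enumerate}
\end{thm}

Under these conditions the probability of recovering the Markov equivalence class of $G$ tends to one if $G^+=G$, and to zero otherwise. In either case no true edge is lost in the limit. Part 3 is a standard argument in the line of \citet{fan2001}. Related statements about global minimizers appear in \citet{deng2024} and \citet{asiaee2026}, and we include a proof because our data are not Gaussian.

When $G^+$ has a bidirected edge, as in Example~\ref{ex:basic}(3), every representation must draw an arrow between two variables neither of which is an ancestor of the other. The FCI algorithm \citep{spirtes2000,zhang2008} searches over ancestral graphs and avoids this error.

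\begin{thm}
\label{thm:fci}
Consider a generic network on any DAG $G$, of which only the variables in $O\subset V$ are observed. Run FCI on $O$, declaring $i$ and $j$ independent given $S$ exactly when $\Sigma_{ij\cdot S}=0$. If the output has an edge between $a$ and $b$ with a tail at $a$, then $a$ is an ancestor of $b$ in $G$. If the edge has an arrowhead at $a$, then $a$ is not an ancestor of $b$ in $G$.
\end{thm}

A bidirected edge in this output need not indicate a hidden variable, however, since it may be a phantom edge.

\subsection{Discussion of the assumptions}

Genericity plays the role of faithfulness, and it refers to the set of all tables. A smaller family may have additional zeros. For example, if every $\E[Y_v\mid X_{\Pi_v}]$ is affine in $Y_{\Pi_v}$, then $G$ itself represents $\Sigma$. For families such as logistic or noisy-OR networks, Theorem~\ref{thm:main} guarantees the zeros given by $G^+$, but we do not claim that there are no others.

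Our results concern the population covariance and the limit with $p$ fixed. They do not bound the size of the nonzero partial correlations, which a guarantee for $p\gg n$ would require. Phantom edges may be too weak to be selected in a finite sample, so the negative results do not conflict with the experiment of \citet{aragam2015}.

\begin{remark}
The proof that m-separation implies a vanishing partial covariance uses only orthogonal projections and the Markov property. It therefore holds without positivity, on arbitrary state spaces, and with $Y_v$ replaced by any closed subspace of $L^2(X_v)$ containing the constants, where $v$ is saturated if the subspace is all of $L^2(X_v)$. In particular, when every vertex is saturated, each m-separation in $G^+$ is an additive conditional independence in every nonparametric Bayesian network on $G$.
\end{remark}

\section{Random Networks}
\label{sec:random}

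We now turn to the Erd\H{o}s--R\'enyi DAGs that are commonly used to test structure learning algorithms, including in \citet{aragam2015}. Each edge $u\to v$ with $u<v$ is present independently with probability $d/p$, so that the average degree is about $d$.

\begin{thm}
\label{thm:random}
Let $G$ be a random DAG of this kind.
\begin{enumerate}
\item Suppose that every vertex is saturated. The expected number of phantom edges is at most $8d^2e^{4d}$. If $d=\alpha\log p$ with $\alpha>0$ fixed, it equals $p^{\min(4\alpha,2)+o(1)}$.
\item Suppose that every vertex is saturated and $d$ is fixed. There is a number $K(G)$, bounded in probability as $p\to\infty$, with the following property. For every generic network on $G$, the skeleton of every sparsest representation consists of the skeleton of $G$ and at most $K(G)$ further edges.
\item Suppose that no vertex is saturated and $d>1$ is fixed. There is $\delta=\delta(d)>0$ such that, with probability tending to one, every representation of every generic network on $G$ has at least $\delta p^2$ edges.
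\end{enumerate}
\end{thm}

Thus binary networks of constant average degree have essentially the zero pattern of Gaussian ones, however nonlinear their tables are. In expectation, phantom edges overtake true edges at average degree $\frac14\log p$. Part 3 shows that the coding matters even in very sparse graphs: for the same three-level data, indicator codes give a bounded number of false edges and numerical scores give quadratically many.

\section{Conclusion}

The partial correlations that vanish in every discrete network on $G$ are the m-separations of the ancestral graph $G^+$. This determines, for generic tables and in the large-sample limit, when a Gaussian method recovers the true structure and how it fails otherwise. For practice, it suggests coding categorical variables by indicators, and using a method that allows for hidden variables when conclusions about ancestry are wanted.

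Two questions remain open. One is whether the criterion stays complete within the logistic family. The other is how strong phantom edges typically are, which would decide how much they matter in high-dimensional samples.

\appendix
\section{Appendix}

\subsection{Formal preliminaries}

A \emph{trek} is a path in $G$ without colliders. We will use four elementary facts.

\begin{itemize}
\item[(P1)] \emph{Let $L$, $K$ and $T$ be disjoint, with $\Sigma_{LK\cdot T}=0$. Then $\Sigma_{ij\cdot S}=0$ whenever $i\in L$, $j\in K$ and $T\subset S\subset T\cup L\cup K$.} After regression on $Y_T$, the residuals of $Y_L$ and $Y_K$ span orthogonal spaces. Regression on the rest of $Y_S$ acts within each space separately, so the final residuals of $Y_i$ and $Y_j$ are orthogonal.

\item[(P2)] \emph{On a walk in $G^+$ from $a$ to $b$ that is open given $S$, a vertex at the tail of an edge is a proper ancestor of a member of $S\cup\{a,b\}$.} Indeed, from that tail the walk is directed until it reaches a collider or an endpoint. It follows that the whole walk lies in $\an(S\cup\{a,b\})$.

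\item[(P3)] \emph{The vertices $i$ and $j$ are connected in $M_{ij}$ if and only if $\an(i)\cap\an(j)\ne\emptyset$, and in that case a trek joins them.} If the two sets are disjoint, each family lies within one of them. Otherwise, the directed paths to $i$ and $j$ from a last common ancestor form a trek. Every trek from $i$ to $j$ is a path in $M_{ij}$.

\item[(P4)] \emph{If $u,v\in\an(i,j)$, then $M_{uv}$ is a subgraph of $M_{ij}$.}
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:anc}}

The central step is the binary case.

\begin{lemma}
\label{lem:binary}
Let all variables be binary. Suppose that $i$ and $j$ are connected in $M_{ij}$ and that $S\subset\an(i,j)$ contains no bottleneck for $(i,j)$. Then some network on $G$ has $\Sigma_{ij\cdot S}\ne0$.
\end{lemma}

\begin{proof}
Variables outside $\an(i,j)$ play no role, so assume $V=\an(i,j)$. Then $M_{ij}$ is connected.

\emph{A family of networks.} For real $\kappa$, the two roots of $z^2=\kappa z+1$ have opposite signs. Let $\mu$ be the law with mean zero on these roots. Its moments satisfy $m_0=1$, $m_1=0$ and $m_{k+2}=\kappa m_{k+1}+m_k$. Hence
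\begin{equation}
\label{eq:mom}
m_k\text{ is a monic polynomial in $\kappa$ of degree $k-2$, for every }k\ge2.
\end{equation}
Affine recoding does not affect whether a partial covariance vanishes, so we code each variable by these roots and call it $Z_v$. Write $z_F=\prod_{u\in F}z_u$ and define
\[
P_\theta(z)=\prod_{v\in V}\mu(z_v)\,(1+\theta_vz_{F_v}).
\]
Each factor sums to one over $z_v$, so $P_\theta$ is a network on $G$ for all small $\theta$.

\emph{Expansion.} Put $Z_0=1$. Under $P_\theta$, the second-moment matrix of $(Z_0,Z_1,\ldots,Z_p)$ is $I+N$, where
\[
N_{ab}=\sum_{\emptyset\ne D\subset V}w(a,b,D)\prod_{v\in D}\theta_v,
\qquad
w(a,b,D)=\E_0\Big[Z_aZ_b\prod_{v\in D}Z_{F_v}\Big],
\]
and $\E_0$ refers to independent variables with law $\mu$. The partial covariance is the $(i,j)$ entry of the Schur complement of the block indexed by $S\cup\{0\}$. The Neumann series gives
\[
\Sigma_{ij\cdot S}=\sum_{r\ge0}(-1)^r\sum_{s_1,\ldots,s_r\in S\cup\{0\}}\ \prod_{t=0}^rN_{s_ts_{t+1}},
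\qquad s_0=i,\quad s_{r+1}=j.
\]
The Taylor coefficient of $\prod_{v\in V}\theta_v$ is therefore
\begin{equation}
\label{eq:coef}
C(\kappa)=\sum_{r\ge0}(-1)^r\sum_{s_1,\ldots,s_r}\ \sum_{(D_0,\ldots,D_r)}\ \prod_{t=0}^rw(s_t,s_{t+1},D_t),
\end{equation}
where the last sum is over ordered partitions of $V$ into nonempty sets. It suffices to show that the polynomial $C$ is not zero.

\emph{Degrees.} Fix one product in \eqref{eq:coef}. Let $W_t\subset V$ be the set of vertices that occur in the monomial defining $w(s_t,s_{t+1},D_t)$. If some vertex occurs there exactly once, this factor is zero. Otherwise, by \eqref{eq:mom}, it is monic in $\kappa$, and its degree is the total degree of the monomial minus $2|W_t|$. Put $f=\sum_v|F_v|$, and let $r'\le r$ be the number of nonzero indices among $s_1,\ldots,s_r$. A nonzero product then has degree
\begin{equation}
\label{eq:deg}
f+2+2r'-2\sum_{t=0}^r|W_t|.
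\end{equation}

There is a single term with $r=0$. In it, every vertex $u$ occurs in $F_u$ and at least once more, because $u$ either belongs to $\{i,j\}$ or has a child. This term is thus monic of degree $f+2-2|V|$. We claim that every nonzero term with $r\ge1$ has smaller degree.

Form a bipartite graph $\mathcal{B}$ on $V$ and new nodes $b_0,\ldots,b_r$, joining $b_t$ to each member of $W_t$. Two vertices that are adjacent in $M_{ij}$ share a family, so they have a common neighbour in $\mathcal{B}$. Since $M_{ij}$ is connected and each $W_t$ is nonempty, $\mathcal{B}$ is connected. Counting its edges gives
\[
\sum_{t=0}^r|W_t|\ge|V|+r,
\]
with equality only if $\mathcal{B}$ is a tree. So \eqref{eq:deg} is smaller than $f+2-2|V|$ unless $r'=r$ and $\mathcal{B}$ is a tree. In that case
\[
i,\ b_0,\ s_1,\ b_1,\ \ldots,\ s_r,\ b_r,\ j
\]
is a walk in $\mathcal{B}$. It visits $b_0$ once and $s_1\ne i$, so it uses the edge between $b_0$ and $s_1$ exactly once. Since $\mathcal{B}$ is a tree, this edge separates $i$ from $j$. A path from $i$ to $j$ in $M_{ij}$ that avoided $s_1$ would give a walk in $\mathcal{B}$ that avoided $s_1$. Hence $s_1\in S$ is a bottleneck, contrary to assumption. This proves the claim, and $C$ is monic.
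\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anc}]
Suppose first that $S$ contains a saturated bottleneck $c$. Let $L$ be the component of $i$ in $M_{ij}-c$, and let $K$ consist of the remaining vertices of $M_{ij}-c$. The law of $X_{\an(i,j)}$ is Markov with respect to $M_{ij}$ \citep{lauritzen1996}, so $X_L$ and $X_K$ are independent given $X_c$. Since $c$ is saturated, regression on $Y_c$ is conditional expectation given $X_c$. Thus $\Sigma_{LK\cdot c}=\E\cov(Y_L,Y_K\mid X_c)=0$, and (P1) gives $\Sigma_{ij\cdot S}=0$. If $i$ and $j$ are not connected in $M_{ij}$, the same argument applies with the empty set in place of $c$.

Now suppose that $S$ does not cut $(i,j)$, and let $S_0$ be the set of its saturated vertices. By Lemma~\ref{lem:binary}, there is a $\{0,1\}$-valued network $(B_v)$ on $G$ in which the partial covariance $\sigma$ of $B_i$ and $B_j$ given $B_{S_0}$ is nonzero. We embed this network in the given state spaces, hiding the bits of $S\setminus S_0$ from their codes.

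For each $v$ choose two laws $\nu_v^0,\nu_v^1$ on $\X_v$ with disjoint supports, as follows. If $v\in S\setminus S_0$, some nonzero vector in $\mathbb{R}^{\X_v}$ is orthogonal to the constants and to the coordinates of $\psi_v$. Its positive and negative parts, once normalized, are two laws under which $\psi_v$ has the same mean. For every other $v$, take point masses at two states with different codes. Given $B$, draw the $X_v$ independently from $\nu_v^{B_v}$. Then $B_v=\beta_v(X_v)$ for a map $\beta_v$, which we extend arbitrarily to the remaining states. The law $P_0$ of $X$ factorizes according to $G$, with tables
\[
P_0(x_v\mid x_{\Pi_v})=P\big(B_v=\beta_v(x_v)\mid B_u=\beta_u(x_u),\ u\in\Pi_v\big)\;\nu_v^{\beta_v(x_v)}(x_v).
\]
An entry vanishes only if $x_v$ lies outside both supports.

Under $P_0$, each $Y_v$ with $v\in S\setminus S_0$ is uncorrelated with every function of the other variables. For every other $v$ we have $Y_v=\text{const}+B_v\delta_v$ with $\delta_v\ne0$. Hence, by subtracting affine functions of $Y_{S_0}$ from $Y_i$ and $Y_j$, we obtain vectors $R_i$ and $R_j$ that are uncorrelated with $Y_S$ and satisfy $\cov(R_i,R_j)=\sigma\delta_i\delta_j^T\ne0$.

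It remains to make the tables positive. Mix each of them with the uniform law, giving the latter weight $\eps$, and keep the functions $R_i,R_j$ fixed. All covariances change by $O(\eps)$. Fix $x^*$ with $P_0(x^*)>0$. Every configuration that differs from $x^*$ in at most one coordinate now has probability at least a constant times $\eps$. No nonzero linear function of $Y$ is constant on these configurations, so the smallest eigenvalue of $\Sigma$ is also at least a constant times $\eps$. Therefore
\[
\Sigma_{ij\cdot S}=\cov(R_i,R_j)-\cov(R_i,Y_S)\,\Sigma_{SS}^{-1}\cov(Y_S,R_j)=\sigma\delta_i\delta_j^T+O(\eps),
\]
which is nonzero for small $\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Suppose that $S$ cuts $(i,j)$ and that there is an open walk from $i$ to $j$. By (P2) the walk lies in $\an(i,j)$. By (P4) its consecutive vertices are connected in $M_{ij}$, and hence so are $i$ and $j$. Thus $S$ contains a saturated bottleneck $c$. Call the components of $M_{ij}-c$ \emph{sides}.

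If $u$ and $v$ are consecutive on the walk and differ from $c$, then $c$ is not a bottleneck for $(u,v)$, so they are on the same side. Each visit to $c$ is a collider, since $c\in S$. If $u$ is next to $c$ on the walk, the arrowhead at $c$ shows that $c\notin\an(u)$. Then $c$ has no child in $\an(u,c)$, and its neighbours in $M_{uc}$ are its parents. As $u$ and $c$ are connected in $M_{uc}$, the vertex $u$ is on the same side as a parent of $c$. The parents of $c$ are pairwise adjacent in $M_{ij}$, so the walk returns from $c$ to the side it came from. It therefore never changes sides, which is impossible because $c$ separates $i$ from $j$.

Conversely, suppose that $S$ does not cut $(i,j)$. By (P3) there is a trek from $i$ to $j$, and it contains every bottleneck. Let $c_1,\ldots,c_r$ be the saturated bottlenecks in their order along the trek, and put $c_0=i$ and $c_{r+1}=j$. None of them is in $S$. An interior vertex of a trek is an ancestor of everything that precedes it or of everything that follows it. So if consecutive $c_t$ are adjacent in $G^+$, they form a walk without colliders, and this walk is open.

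Let $u=c_t$ and $v=c_{t+1}$. The part of the trek between them is a path in $M_{uv}$. If they are not adjacent in $G^+$, there is a saturated bottleneck $c$ for $(u,v)$, lying strictly between them on the trek. This vertex is not a bottleneck for $(i,j)$, so some path $\pi$ from $i$ to $j$ in $M_{ij}$ avoids it. The path $\pi$ visits $u$ before $v$, since otherwise the trek from $i$ to $u$ followed by $\pi$ would avoid $v$.

Consider an edge of $\pi$ from $x$ to $x'$ that lies between $u$ and $v$. Choose $y\in\an(i,j)$ with $x,x'\in F_y$, and suppose that $y\notin\an(u,v)$. Then a directed path from $y$ to $i$ or $j$ avoids $u$ and $v$. If it ends at $i$, we may follow it backwards to $y$, pass to $x'$, and continue along $\pi$ to $j$. This avoids $u$, which is impossible. If it ends at $j$, we avoid $v$ in the same way, using $x$. Hence $y\in\an(u,v)$. The part of $\pi$ from $u$ to $v$ is thus a path in $M_{uv}$ that avoids $c$, a contradiction.
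\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
\emph{m-separation.} The vertex $z$ is not a proper ancestor of any member of $T\cup\{i,j,z\}$. By (P2), it is never at the tail of an edge on any of the open walks in question. An open walk from $i$ to $j$ given $T$ therefore avoids $z$, and remains open given $T\cup\{z\}$. Open walks from $i$ to $z$ and from $z$ to $j$ given $T$ meet at a collider, and combine into an open walk given $T\cup\{z\}$. Conversely, an open walk from $i$ to $j$ given $T\cup\{z\}$ that avoids $z$ is open given $T$. If it visits $z$, its parts before the first visit and after the last are open given $T$.

\emph{Partial covariances.} The implication from right to left is (P1). For the other direction, suppose that $\Sigma_{ij\cdot T\cup\{z\}}\equiv0$, so that every network satisfies
\begin{equation}
\label{eq:schur}
\Sigma_{ij\cdot T}=\Sigma_{iz\cdot T}\,\Sigma_{zz\cdot T}^{-1}\,\Sigma_{zj\cdot T}.
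\end{equation}
Fix a generic network, and let $R_i,R_j$ be the residuals of $Y_i,Y_j$ on $Y_T$. For real functions $g$ of $X_{\Pi_z}$, define the linear maps $a(g)=\cov(R_i,g)$ and $b(g)=\cov(R_j,g)$. All the variables involved are nondescendants of $z$, so $a$, $b$ and $\Sigma_{ij\cdot T}$ do not depend on the table of $z$.

Let $\zeta$ be the first coordinate of $\psi_z$, centred under the uniform law. For small $g$, replace the table of $z$ by $(1+\zeta(x_z)g(x_{\Pi_z}))/|\X_z|$. The conditional mean of $Y_z$ given the nondescendants of $z$ is then a constant plus $g\,h$, where $h=|\X_z|^{-1}\sum_x\zeta(x)\psi_z(x)\ne0$. Equation \eqref{eq:schur} becomes
\[
\Sigma_{ij\cdot T}=\big(h^T\Sigma_{zz\cdot T}^{-1}h\big)\,a(g)\,b(g)^T,
\]
and the scalar factor is positive. Taking $g=0$ shows that $\Sigma_{ij\cdot T}=0$. Every small $g$ therefore lies in the kernel of $a$ or of $b$. A ball is not covered by two proper subspaces, so one of the maps, say $a$, is zero. In the original network it follows that $\Sigma_{iz\cdot T}=\cov(R_i,\E[Y_z\mid X_{\Pi_z}])=0$. That network is generic, so $\Sigma_{ij\cdot T}\equiv0$ and $\Sigma_{iz\cdot T}\equiv0$.
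\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $i$ and $j$ are not adjacent in $G^+$, then $\an(i,j)\setminus\{i,j\}$ cuts $(i,j)$. By Lemma~\ref{lem:graph}, $G^+$ is maximal.

We prove the equivalence for all pairs simultaneously, by induction on $|S|$. If $S\subset\an(i,j)$, it follows from Theorem~\ref{thm:anc} and Lemma~\ref{lem:graph}. Otherwise, let $z$ be the last member of $S\setminus\an(i,j)$ in a topological order, and put $T=S\setminus\{z\}$. Then $z\notin\an(T\cup\{i,j\})$, and Lemma~\ref{lem:rec} reduces both sides to the same combination of statements about $T$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cycles}}

\begin{lemma}
\label{lem:tree}
Suppose that every vertex is saturated and that a phantom edge joins $i$ and $j$. Then $G$ has at least $|\an(i,j)|$ edges within $\an(i,j)$.
\end{lemma}

\begin{proof}
By (P3) a trek joins $i$ and $j$, so the skeleton on $\an(i,j)$ is connected. Suppose that it is a tree. The trek has an interior vertex $c$, and one neighbour of $c$ on the trek is a child of $c$. Delete $c$ from the tree and let $C$ be the component of this child. It contains exactly one of $i$ and $j$, and no parent of $c$. Every family in $\an(i,j)$ that meets $C$ therefore lies in $C\cup\{c\}$. Thus $c$ is a bottleneck, a contradiction.
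\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cycles}]
Part 2 is (P3). For Part 1, suppose that a phantom edge joins $i$ and $j$. For each other vertex of $\an(i,j)$, choose one outgoing edge within this set. The chosen edges form two trees, directed towards $i$ and $j$. By Lemma~\ref{lem:tree}, at least two edges are left over. Either one of them closes a cycle with a path in one tree, or two of them close a cycle with one path in each tree. On such a path, all vertices but one have an outgoing edge along the path. The cycle thus has at most two colliders.

Conversely, suppose that there is no triangle and that some cycle has at most two colliders. Each vertex of the cycle is an ancestor of one of its colliders. If there are two colliders and they are not adjacent in $G$, the cycle gives two internally disjoint paths between them within their ancestors, so a phantom edge joins them. Otherwise the cycle lies in $\an(t)$ for one collider $t$. A vertex two steps from $t$ along the cycle is not adjacent to $t$ in $G$, and for the same reason a phantom edge joins it to $t$.
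\end{proof}

\subsection{Proofs of Theorems~\ref{thm:dag} and~\ref{thm:fci}}

\begin{proof}[Proof of Theorem~\ref{thm:dag}]
Let $H$ represent $\Sigma$. Each d-separation in $H$ gives a vanishing partial covariance, hence an m-separation in $G^+$, and hence a d-separation in the subgraph $G$. Vertices that are not adjacent in $H$ are d-separated by some set, so they are not adjacent in $G^+$. This proves Part 1 and the second sentence of Part 2.

If $G^+=G$, then $G$ and all DAGs Markov equivalent to it represent $\Sigma$. By Part 1 they are sparsest, and every sparsest $H$ has the skeleton of $G$. Let $a$ and $b$ be nonadjacent vertices with a common neighbour $v$, and let $T$ d-separate them in $H$, and hence in $G$. In both graphs, $v$ is a collider between $a$ and $b$ exactly when $v\notin T$. So $H$ and $G$ have the same v-structures and are Markov equivalent \citep{verma1990}.

For Part 3, rescale so that $\Sigma$ is a correlation matrix. Then $\widehat\Sigma-\Sigma=O_P(n^{-1/2})$. The statements below hold with probability tending to one. Let $L_n$ be the unpenalized part of $Q_n$. For an ordering $\pi$, let $U_\pi$ be the Cholesky factor of $\Sigma^{-1}=U_\pi U_\pi^T$ that is compatible with $\pi$. Its off-diagonal support is the smallest representation compatible with $\pi$. Let $s(\pi)$ be the size of this support, and put $s^*=\min_\pi s(\pi)$. The value
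\[
L_n(U_\pi)=\tfrac12\log\det\Sigma+\tfrac12\tr(\widehat\Sigma\Sigma^{-1})
\]
does not depend on $\pi$.

On the matrices compatible with $\pi$, the function $L_n$ is strongly convex with a fixed constant $c_0>0$ and has compact sublevel sets, so $Q_n$ has a global minimizer. Since $U_\pi$ minimizes the population loss over these matrices, the gradient of $L_n$ at $U_\pi$ along them has norm at most some $\xi_n=O_P(n^{-1/2})$, uniformly in $\pi$. Let $\widehat U$ be a global minimizer, compatible with $\pi$. Put $\Delta=\|\widehat U-U_\pi\|_F$ and $\tau=\gamma\lambda_n^2/2$. Comparison with a sparsest Cholesky factor gives
\begin{equation}
\label{eq:basic}
\tfrac{c_0}{2}\Delta^2-\xi_n\Delta+\sum_{i\ne j}p_{\lambda_n}(|\hat u_{ij}|)\le s^*\tau.
\end{equation}
Hence $\Delta=o_P(1)$. The entries of $\widehat U$ on the support of $U_\pi$ then exceed $\gamma\lambda_n$ in absolute value, so the penalty is at least $s(\pi)\tau$. Now \eqref{eq:basic} gives $(s(\pi)-s^*)\tau\le\xi_n^2/(2c_0)=o_P(\tau)$, so that $s(\pi)=s^*$. Using \eqref{eq:basic} again, $\Delta\le2\xi_n/c_0$.

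Finally, suppose that $\widehat U$ has a nonzero entry outside the support of $U_\pi$. This entry and the corresponding partial derivative of $L_n$ are both $O_P(n^{-1/2})$, while the slope of the penalty there is at least $\lambda_n/2$. Shrinking the entry would decrease $Q_n$. So $\widehat U$ and $U_\pi$ have the same support.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fci}]
We use two published facts. First, an ancestral graph without undirected edges can be marginalized to a maximal ancestral graph on $O$ with the same m-separations among the vertices of $O$. In the marginal graph, an edge between $a$ and $b$ has a tail at $a$ if $a$ is an ancestor of $b$ in the original graph, and an arrowhead otherwise \citep[Section~4 and Theorem~4.18]{richardson2002}. Second, if FCI is given the m-separations of a maximal ancestral graph, every tail and arrowhead in its output occurs in that graph \citep{spirtes2000,zhang2008}. By Theorem~\ref{thm:main}, FCI is given the m-separations of the marginal of $G^+$. The result follows because $G^+$ and $G$ have the same ancestor relation.
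\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

Write $q=d/p$.

\medskip\noindent
\emph{Part 1, upper bound.} Fix $i$ and $j$. Start with $A=\{i,j\}$ and visit the other vertices in decreasing order. At each vertex, examine its possible edges into $A$ one at a time. If one is present, stop and add the vertex to $A$. At the end $A=\an(i,j)$, and exactly $N-2$ edges have been found, where $N=|A|$. By Lemma~\ref{lem:tree}, a phantom edge between $i$ and $j$ requires two more edges among the unexamined pairs in $A$. Given the exploration, this has probability at most $q^2N^4/8$.

When $|A|=m$, the next vertex joins with probability at most $qm$. If it joins, the product $m(m+1)\cdots(m+k-1)$ is multiplied by $1+k/m$. The expectation of this product thus grows by a factor of at most $1+kq$ at each step, and
\begin{equation}
\label{eq:yule}
\E N^k\le(k+1)!\,e^{kd}.
\end{equation}
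Taking $k=4$ and summing over pairs gives the bound $\frac{p^2}{2}\cdot\frac{q^2}{8}\cdot120e^{4d}\le8d^2e^{4d}$. There are also at most $p^2$ phantom edges, so for $d=\alpha\log p$ the expectation is at most $p^{\min(4\alpha,2)+o(1)}$.

\medskip\noindent
\emph{Part 1, lower bound.} Let $d=\alpha\log p$. Fix $0<a<\min(\alpha,1/2)$, put $m=\lceil p^a\rceil$, and choose $\eta>0$ with $a/\alpha<1-4\eta$. Divide $V$ into consecutive intervals $I_0<I_1<I_2<I_3$, where all but $I_1$ have $\lfloor\eta p\rfloor$ vertices. Fix $i,j\in I_3$. With probability tending to one, they are not adjacent in $G$, and $I_2$ contains four distinct vertices of which two are parents of $i$ and two are parents of $j$.

From each of these four vertices in turn, grow a tree. Scan the vertices of $I_1$ that are not in an earlier tree, in decreasing order, and add a vertex whenever it has an edge into the current tree. Stop at size $m$. Different trees examine different pairs. At size $k$, a scanned vertex joins with probability $1-(1-q)^k\ge kq/(1+kq)$. With an unlimited supply of vertices, the expected number of scans would thus be at most
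\[
m+(1+\log m)/q=(a/\alpha+o(1))\,p.
\]
At least $(1-3\eta)p-4m$ vertices are available. By Markov's inequality, each tree is completed with conditional probability at least $\eta$ when $p$ is large.

Now split $I_0$ into two halves. A given vertex of $I_0$ has edges into two specified trees with probability $(1+o(1))(mq)^2$. Since $p(mq)^2\to0$ and $d\to\infty$, a given half contains such a vertex with probability at least $p^{2a-1}$ for large $p$. Use one half to link the first tree of $i$ with the first tree of $j$, and the other half to link the second trees. This produces two internally disjoint treks from $i$ to $j$, and hence a phantom edge, with probability at least a constant times $p^{4a-2}$. Summing over pairs in $I_3$ gives a constant times $p^{4a}$. Finally, let $a$ increase to $\min(\alpha,1/2)$.

\medskip\noindent
\emph{Part 2.} Let $W$ be the union of the sets $\an(i,j)$ over all phantom edges. The exploration above and \eqref{eq:yule} with $k=5$ give $\E|W|\le45d^2e^{5d}$. Thus $K(G):=\binom{|W|}{2}$ is bounded in probability. Since $W$ contains all ancestors of its members, there is a topological order of $G$ in which $W$ comes first. Let $H$ be obtained from $G$ by making $W$ complete in this order.

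Let $j\notin W$, and let $i\notin\Pi_j$ precede $j$. By (P2), an open walk from $i$ to $j$ given $\Pi_j$ stays in $\an(i,j)$, which contains no child of $j$. No phantom edge meets $j$, so the last edge of the walk comes from a parent of $j$. That parent is a noncollider in the conditioning set, a contradiction. Hence $\Sigma_{ij\cdot\Pi_j}=0$ by Theorem~\ref{thm:main}. So $\mathcal{N}(0,\Sigma)$ has the ordered Markov property for $H$, and $H$ represents $\Sigma$. It has at most $K(G)$ more edges than $G$, and Part 1 of Theorem~\ref{thm:dag} completes the proof.

\medskip\noindent
\emph{Part 3.} Suppose that the skeleton of $G$ contains a path from $i$ to $j$ with all interior vertices in $S$. Take a shortest path in $G^+$ with this property. If it had a noncollider $v$ with neighbours $u$ and $u'$, say with $v\to u$, then a common ancestor of $u'$ and $v$ would also be an ancestor of $u$. By Corollary~\ref{cor:cycles}, $u$ and $u'$ would be adjacent, and the path could be shortened. So the path is open given $S$, and $\Sigma_{ij\cdot S}\ne0$ for a generic network.

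Now let $H$ represent $\Sigma$, and fix a topological order of $H$. Let $C$ be a connected set in the skeleton of $G$, with last vertex $j$. For $i\in C\setminus\{j\}$, take $S$ to consist of all other predecessors of $j$. Then $\Sigma_{ij\cdot S}\ne0$, so $i$ is a parent of $j$ in $H$.

Let $w$ be the treewidth of the skeleton of $G$. After any $k<w$ vertices are deleted, some component has at least $w-k+1$ vertices. Repeatedly deleting the last vertex of a largest component, we find distinct vertices with at least $w,w-1,\ldots,1$ parents in $H$. Thus $H$ has at least $w(w+1)/2$ edges. For each fixed $d>1$ there is $t>0$ such that the Erd\H{o}s--R\'enyi graph with edge probability $d/p$ has treewidth at least $tp$ with probability tending to one \citep{lee2012}. We may therefore take $\delta=t^2/2$. \qed

\begin{thebibliography}{99}

\bibitem[Andrews et~al.(2019)]{andrews2019}
B.~Andrews, J.~Ramsey, and G.~F. Cooper. Learning high-dimensional directed acyclic graphs with mixed data-types. \emph{Proceedings of Machine Learning Research}, 104:4--21, 2019.

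\bibitem[Aragam and Zhou(2015)]{aragam2015}
B.~Aragam and Q.~Zhou. Concave penalized estimation of sparse Gaussian Bayesian networks. \emph{Journal of Machine Learning Research}, 16:2273--2328, 2015. arXiv:1401.0852.

\bibitem[Asiaee et~al.(2026)]{asiaee2026}
A.~Asiaee, S.~Pal, J.~O'Quinn, and J.~P. Long. Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959, 2026.

\bibitem[Baba et~al.(2004)]{baba2004}
K.~Baba, R.~Shibata, and M.~Sibuya. Partial correlation and conditional correlation as measures of conditional independence. \emph{Australian \& New Zealand Journal of Statistics}, 46:657--664, 2004.

\bibitem[Danks and Glymour(2001)]{danks2001}
D.~Danks and C.~Glymour. Linearity properties of Bayes nets with binary variables. In \emph{Uncertainty in Artificial Intelligence}, 2001.

\bibitem[Deng and Aragam(2025)]{deng2025}
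C.~Deng and B.~Aragam. Differentiable structure learning and causal discovery for general binary data. arXiv:2509.21658, 2025.

\bibitem[Deng et~al.(2024)]{deng2024}
C.~Deng, K.~Bello, P.~Ravikumar, and B.~Aragam. Markov equivalence and consistency in differentiable structure learning. In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem[Deng et~al.(2026)]{deng2026}
C.~Deng, I.~Lee, and B.~Aragam. Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization. arXiv:2611.11667, 2026.

\bibitem[Fan and Li(2001)]{fan2001}
J.~Fan and R.~Li. Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association}, 96:1348--1360, 2001.

\bibitem[Georges and Yedidia(1991)]{georges1991}
A.~Georges and J.~S. Yedidia. How to expand around mean-field theory using high-temperature expansions. \emph{Journal of Physics A}, 24:2173--2192, 1991.

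\bibitem[Gu et~al.(2019)]{gu2019}
J.~Gu, F.~Fu, and Q.~Zhou. Penalized estimation of directed acyclic graphs from discrete data. \emph{Statistics and Computing}, 29:161--176, 2019.

\bibitem[Koster(2002)]{koster2002}
J.~T.~A. Koster. Marginalizing and conditioning in graphical models. \emph{Bernoulli}, 8:817--840, 2002.

\bibitem[Lauritzen(1996)]{lauritzen1996}
S.~L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem[Lee et~al.(2012)]{lee2012}
C.~Lee, J.~Lee, and S.~Oum. Rank-width of random graphs. \emph{Journal of Graph Theory}, 70:339--347, 2012.

\bibitem[Lee et~al.(2020)]{lee2020}
K.-Y. Lee, T.~Liu, B.~Li, and H.~Zhao. Learning causal networks via additive faithfulness. \emph{Journal of Machine Learning Research}, 21(51):1--38, 2020.

\bibitem[Li et~al.(2014)]{li2014}
B.~Li, H.~Chun, and H.~Zhao. On an additive semigraphoid model for statistical networks with application to pathway analysis. \emph{Journal of the American Statistical Association}, 109:1188--1204, 2014.

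\bibitem[Loh and B\"uhlmann(2014)]{loh2014}
P.-L. Loh and P.~B\"uhlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. \emph{Journal of Machine Learning Research}, 15:3065--3105, 2014.

\bibitem[Loh and Wainwright(2013)]{loh2013}
P.-L. Loh and M.~J. Wainwright. Structure estimation for discrete graphical models: Generalized covariance matrices and their inverses. \emph{The Annals of Statistics}, 41:3022--3049, 2013.

\bibitem[Meek(1995)]{meek1995}
C.~Meek. Strong completeness and faithfulness in Bayesian networks. In \emph{Uncertainty in Artificial Intelligence}, 1995.

\bibitem[Richardson and Spirtes(2002)]{richardson2002}
T.~Richardson and P.~Spirtes. Ancestral graph Markov models. \emph{The Annals of Statistics}, 30:962--1030, 2002.

\bibitem[Sadeghi(2017)]{sadeghi2017}
K.~Sadeghi. Faithfulness of probability distributions and graphs. \emph{Journal of Machine Learning Research}, 18(148):1--29, 2017.

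\bibitem[Spirtes et~al.(2000)]{spirtes2000}
P.~Spirtes, C.~Glymour, and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.

\bibitem[Verma and Pearl(1990)]{verma1990}
T.~Verma and J.~Pearl. Equivalence and synthesis of causal models. In \emph{Uncertainty in Artificial Intelligence}, 1990.

\bibitem[Wermuth et~al.(2009)]{wermuth2009}
N.~Wermuth, G.~M. Marchetti, and D.~R. Cox. Triangular systems for symmetric binary variables. \emph{Electronic Journal of Statistics}, 3:932--955, 2009.

\bibitem[Zhang(2010)]{zhang2010}
C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. \emph{The Annals of Statistics}, 38:894--942, 2010.

\bibitem[Zhang(2008)]{zhang2008}
J.~Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. \emph{Artificial Intelligence}, 172:1873--1896, 2008.

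\end{thebibliography}

\end{document}
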